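# Continuous Multi-Level Problems with Transfer Payments Collapse to Three Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-convex $k$-level problems in which each player may promise non-negative payments to any later player, as continuous functions of all decisions. We assume continuous payoffs, compact feasible sets that vary continuously with earlier decisions, and no isolated decisions on levels $3,\dots,k-1$. For every $k$, we reduce this infinite-dimensional game to one explicit finite-dimensional problem with three quantifier blocks. If all players are $\epsilon$-rational, the pessimistic and the optimistic value lie within $(2^{k-1}-1)\epsilon$ of the value of this problem. No stability condition is needed. For every $k\ge3$, approximating the value is $\Sigma_3^p$-complete for cubic payoffs on cubes, and comparing it with a threshold is $\Sigma_2^p$-complete for linear payoffs on polytopes. If only the next player may be paid, the problem with cubic payoffs and variable $k$ is PSPACE-hard. We also give a finite semi-infinite solution procedure for problems with fixed feasible sets, and we show that the assumption on isolated decisions cannot be dropped.

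## 1 Introduction

We consider hierarchies in which $k\ge 2$ players decide one after another, and player $t$ solves

$$\max_{x_t,\ \theta_{t,t+1},\dots,\theta_{t,k}}\quad f_t(x)+\sum_{q<t}\theta_{q,t}(x)-\sum_{r>t}\theta_{t,r}(x)\tag{1.1a}$$

subject to

$$x_t\in X_t(x_{<t}),\qquad \theta_{t,r}:Z\to\mathbb R_+\ \text{ continuous},\tag{1.1b}$$

$$x_{t+1},\dots,x_k\ \text{ result from the problems of players } t+1,\dots,k.\tag{1.1c}$$

Here $x=(x_1,\dots,x_k)$ is a *play* and $x_{<t}=(x_1,\dots,x_{t-1})$. We write $H_t$ for the set of feasible histories $x_{\le t}$, $Z=H_k$ for the set of feasible plays, and $Z(h)$ for the set of plays that begin with $h$. The *transfer* $\theta_{t,r}$ is a binding promise of player $t$ to pay $\theta_{t,r}(x)$ to player $r$ if $x$ is played. Each player observes all earlier decisions and promises. Unless stated otherwise, we make two assumptions.

**(A1)** Each $X_t$ is a continuous (upper and lower hemicontinuous) point-to-set mapping on $H_{t-1}$ with non-empty compact values in $\mathbb R^{n_t}$. Each $f_t:Z\to\mathbb R$ is continuous.

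**(A2)** For $3\le t\le k-1$, the sets $X_t(h)$ have no isolated points.

Assumption (A2) is void for $k\le3$. It holds for boxes of positive dimension. It also holds whenever the players concerned can announce a payoff-irrelevant number in $[0,1]$, which we call a *message*.

For $k=2$, a model of this type appears in Section 2.2 of Tsoukalas, Wiesemann and Rustem [17]. Optimistic tie-breaking is often defended on the grounds that the leader can buy the follower's goodwill with a tiny payment. They object that a leader who can sign contracts would optimise over all of them, and they write down the resulting problem without analysing it. Their conclusion calls for an extension of the theory to multi-level problems and for a better understanding of its complexity.

Their objection applies to every level of a hierarchy, and this leads to (1.1). At first sight, (1.1) is much harder than an ordinary $k$-level problem. Every player but the last optimises over functions, and every promise can be undermined by later ones.

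We show that the game nevertheless has an explicit solution. For a play $x$, define *rents* $w_k(x),w_{k-1}(x),\dots$ recursively by

$$w_t(x)=\max_{t\le l\le k}\ \max_{a\in X_l(x_{<l})}\ \min_{y\in Z(x_{<l},a)}\ \min_{t\le s\le l}\Big\{f_t(y)+\sum_{r=t+1}^{s}\big(f_r(y)-w_r(x)\big)\Big\}.\tag{1.2}$$

Our main result, Theorem 3.2, states that under (A1) and (A2) the leader's price for bringing about $x$ is $\sum_{t\ge2}(w_t(x)-f_t(x))$, however ties are broken. The value of the game is therefore

$$V=\max_{x\in Z}\Big\{\sum_{t=1}^k f_t(x)-\sum_{t=2}^k w_t(x)\Big\}.\tag{1.3}$$

The later rents in (1.2) are evaluated at $x$, and not at $y$. The max-min problems are thus solved one after another and are not nested. This is why the hierarchy collapses.

**Production planning.** Let $k$ companies choose quantities $x_t\in[0,1]$ in turn, with profits $f_t(x)=x_t[1-x_1-\dots-x_k]^+$. Without transfers, each company serves half of the residual market and the leader earns $2^{-(k+1)}$. With transfers, $V=1/5$ for every $k\ge2$, which is 80% of the monopoly profit. In the optimal play, the leader produces $3/5$ and all other companies stay out. The last company receives a rent of $1/25$. The others receive nothing, because the leader can promise to finance a flooding of the market if one of them enters. We verify these numbers in Section 5.

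Section 2 discusses earlier work. Section 3 proves the main theorem and derives its consequences for complexity. Section 4 gives a solution procedure, Section 5 treats two examples, and Section 6 lists open questions.

## 2 Relation to existing research

**2.1 Bi-level and multi-level problems.** Without transfers, pessimistic bi-level problems can have non-closed feasible regions. Their $\epsilon$-approximations converge under a stability condition [17, 18]. Further levels add computational difficulty: $k$-level linear programming is $\Sigma^p_{k-1}$-hard [10], see also [16]. In contrast, (1.3) maximises a continuous function over a compact set, and its complexity class stops growing at $k=3$.

**2.2 Games with side payments.** The closest work is that of Sauerberg and Oesterheld [13], who study finite games in which players commit sequentially to actions and outcome-dependent payments. They show that the leader's optimal commitment to payments and a pure action can be computed in polynomial time for three players [13, Theorem 3.4]. We are not aware of a solution for four or more players. With two players, (1.3) is the familiar rule that the leader compensates the follower for the loss relative to a best response. With four players a new effect appears: the leader may have to improve the outside option of player 3 in order to restrain player 2.

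Two ideas in our proof are classical. Holding a deviator to a max-min payoff goes back to Germeier's hierarchical games [6]. Steering behaviour by promises that never fall due is the basis of $k$-implementation [11]. The constraints that we obtain for groups of consecutive players resemble those of Aumann's $\alpha$-core [1].

Simultaneous offers of side payments are studied in [9], and sequential offers to a single agent in [12]. For sequential commitments to strategies, as opposed to payments, the hardness bounds in [7] grow with the number of committing players.

**2.3 Semi-infinite programming.** Our reformulation is a semi-infinite program with existence constraints [5]. As in [17], its constraints are disjunctive. The algorithm of Section 4 applies the discretisation principle of Blankenship and Falk [4] to it.

## 3 Problem analysis

We first make (1.1c) precise and state the main theorem. Sections 3.2–3.5 contain its proof, and Sections 3.6 and 3.7 concern complexity.

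The proof uses Berge's Maximum theorem [3]: the maximum of a continuous function over a continuous mapping with non-empty compact values is continuous in the parameter. By (A1), the sets $H_t$ are compact. Applying the theorem level by level shows that the minimum and the maximum of a continuous function over $Z(h)$ are continuous in $h$ and in any further parameters.

### 3.1 $\epsilon$-approximations and the main theorem

A *node* $\nu$ of level $t$ is a list of moves of players $1,\dots,t-1$. It determines a history $h\in H_{t-1}$ and *current payoffs* $f_r^\nu=f_r+\sum_{q<t}\theta_{q,r}$ for $r\ge t$. A *move* $m=(a,\theta_{t+1},\dots,\theta_k)$ of player $t$ leads to the node $\nu m$. If the play is $x$, player $t$ obtains

$$\pi(\nu,m,x)=f_t^\nu(x)-\sum_{r>t}\theta_r(x).$$

To cover all tie-breaking rules at once, we require only that no player settles for much less than he can guarantee.

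**Definition 3.1.** Let $\epsilon\ge0$. An *$\epsilon$-rational response system* assigns a non-empty set $\mathcal O(\nu)\subseteq Z(h)$ of outcomes to each node $\nu$ of level $1,\dots,k+1$, subject to the following condition. If $\nu$ has level at most $k$ and $x\in\mathcal O(\nu)$, then there is a move $m$ with $x\in\mathcal O(\nu m)$ and

$$\pi(\nu,m,x)\ \ge\ \underline\pi(\nu)-\epsilon,\qquad\text{where}\quad \underline\pi(\nu)=\sup_{m'}\ \inf_{y\in\mathcal O(\nu m')}\pi(\nu,m',y).\tag{3.1}$$

We call $\underline\pi(\nu)$ the *pessimistic value*. Replacing the infimum by a supremum gives the *optimistic value* $\overline\pi(\nu)$. Both are finite. For $\epsilon>0$, backward recursion produces the following systems.

- *Pessimistic players.* Let $\mathcal O(\nu)$ be the union of $\mathcal O(\nu m)$ over all moves whose worst-case payoff exceeds $\underline\pi(\nu)-\epsilon$. On the last level, this is the $\epsilon$-approximation of [17].
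- *Optimistic players.* Let $\mathcal O(\nu)$ contain all $x$ such that $x\in\mathcal O(\nu m)$ and $\pi(\nu,m,x)>\overline\pi(\nu)-\epsilon$ for some $m$.
- *Subgame-perfect $\epsilon$-equilibria in pure strategies.* Here all sets $\mathcal O(\nu)$ are singletons.

These rules may also be mixed across nodes.

We write $w_t(x;f)$ for the rents (1.2) computed from payoffs $f$, and we set

$$c_t(x;f)=\sum_{r>t}\big(w_r(x;f)-f_r(x)\big),\qquad \Phi_t=f_t-c_t,\qquad V_t(h;f)=\max_{y\in Z(h)}\Phi_t(y;f),$$

where $h\in H_{t-1}$. We omit $f$ when it is clear. Then $c_k=0$, $V=\max_Z\Phi_1$ and

$$c_{t-1}=w_t-\Phi_t.\tag{3.2}$$

**Theorem 3.2.** *Assume (A1) and (A2). Fix any $\epsilon$-rational response system, let $\nu$ be the initial node, and put $K=2^{k-1}-1$. The function $c_1$ is continuous and non-negative, and the following statements hold.*

*(a) For every move $m=(a,\theta_2,\dots,\theta_k)$ and every $x\in\mathcal O(\nu m)$, we have $\sum_r\theta_r(x)\ge c_1(x)-K\epsilon$.*

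*(b) For every $x\in Z$, every neighbourhood $U$ of $x$ and every $\delta>0$, there is a move $m$ such that $\mathcal O(\nu m)\subseteq U$ and $\sum_r\theta_r\le c_1(x)+K\epsilon+\delta$ on $\mathcal O(\nu m)$.*

*(c) We have $V-K\epsilon\le\underline\pi(\nu)\le\overline\pi(\nu)\le V+K\epsilon$. Every $x\in\mathcal O(\nu)$ is $(2K+1)\epsilon$-optimal in (1.3).*

The theorem also covers pessimistic constraints in the sense of [17]. Suppose that the leader must keep all outcomes in a non-empty set $D\subseteq Z$ that is the closure of its interior in $Z$. By (a), (b) and continuity, the leader's best guarantee is then within $K\epsilon$ of $\max_D\Phi_1$.

### 3.2 Properties of the rents

For payoffs $f$, a vector $v$ and indices $t\le s$ and $t\le l$, define

$$S_{t,s}(y;v,f)=\sum_{r=t}^s\big(f_r(y)-v_r\big),\qquad G_{t,l}=\min_{t\le s\le l}S_{t,s},$$

$$\Delta_{t,l}(x;v,f)=\max_{a\in X_l(x_{<l})}\ \min_{y\in Z(x_{<l},a)}G_{t,l}(y;v,f).$$

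We say that *condition $(t,l)$* holds at $x$ if $\Delta_{t,l}(x;v,f)\le0$. Informally, $v$ lists the net payoffs of the players, and the condition says that player $t$ can be deterred from buying a deviation on level $l$.

Condition $(t,l)$ involves only $x_{<l}$, the numbers $v_t,\dots,v_l$, and the restrictions of $f_t,\dots,f_l$ to $Z(x_{<l})$. It is preserved when $v$ increases or $f$ decreases. A vector $(v_t,\dots,v_k)$ is *admissible at $x$* if all conditions $(q,l)$ with $t\le q\le l\le k$ hold at $x$.

Definition (1.2) says that $\max_{l\ge t}\Delta_{t,l}(x;w(x),f)=0$. We call a maximising pair $(l,a)$ in (1.2) *binding* for $t$. Such a pair satisfies

$$S_{t,s}(y;w(x),f)\ge0\qquad\forall y\in Z(x_{<l},a),\ \ t\le s\le l.\tag{3.3}$$

Finally, let

$$b_t(h;f)=\max_{a\in X_t(h)}\ \min_{y\in Z(h,a)}f_t(y)$$

be the *outside option* of player $t$ at $h\in H_{t-1}$.

**Lemma 3.3.** *Assume (A1).*

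*(i) The rent $w_t$ is continuous, depends only on $f_t,\dots,f_k$, and satisfies $b_t(x_{<t})\le w_t(x)\le\max_Zf_t$.*

*(ii) The vector $(w_t(x),\dots,w_k(x))$ is admissible at $x$. It has the least sum among all vectors $(v_t,\dots,v_k)$ that are admissible at $x$.*

*(iii) We have $c_t\ge0$.*

*(iv) If $\theta\ge0$ is continuous, then $c_t(x;f+\theta)\ge c_t(x;f)-\sum_{r>t}\theta_r(x)$.*

*(v) For continuous $f'$, we have $|c_t(x;f)-c_t(x;f')|\le2\sum_{r>t}\|f_r-f_r'\|_\infty$.*

*Proof.* (i) Continuity follows from Berge's theorem by downward induction. The two bounds follow from the choices $l=t$ and $s=t$ in (1.2), respectively.

(ii) Admissibility is immediate from (1.2). Let $v$ be admissible and put $D_q=\sum_{r\ge q}(v_r-w_r(x))$, so that $D_{k+1}=0$. Let $(l,a)$ be binding for $q\ge t$. Condition $(q,l)$ provides $y\in Z(x_{<l},a)$ and $s\in[q,l]$ with $S_{q,s}(y;v,f)\le0$. Together with (3.3), this gives $D_q\ge D_{s+1}$. Downward induction yields $D_q\ge0$ for all $q\ge t$.

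(iii) Let $t<k$. Apply condition $(t+1,k)$ to $w(x)$ with $a=x_k$. It gives $s>t$ with $c_t(x)\ge c_s(x)$. The claim follows by downward induction.

(iv) The vector $w(x;f+\theta)$ is also admissible at $x$ for $f$. Now apply (ii).

(v) If $v$ is admissible for $f$, then $(v_r+\|f_r-f'_r\|_\infty)_r$ is admissible for $f'$. Apply (ii), and then exchange the roles of $f$ and $f'$. ∎

By (v), the value $V$ is Lipschitz continuous in the payoffs. By (ii), it is the optimal value of

$$\max_{x\in Z,\ v\in\mathbb R^{k-1}}\ \sum_{t=1}^kf_t(x)-\sum_{t=2}^kv_t\tag{3.4a}$$

subject to

$$\forall\,2\le t\le l\le k,\ \ \forall a\in X_l(x_{<l})\quad\exists y\in Z(x_{<l},a):\quad\bigvee_{s=t}^{l}\Big[\sum_{r=t}^sf_r(y)\le\sum_{r=t}^sv_r\Big].\tag{3.4b}$$

This is the three-level problem of the title.

### 3.3 What a player can secure

We next show that the rent $w_t(x)$ never exceeds $V_t(x_{<t})$. The following lemma carries the induction. It extends a history to a play without profitable later deviations, while giving prescribed amounts $\varphi_r$ to the players who have already decided. Empty sums are zero.

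**Lemma 3.4.** *Assume (A1). Let $1\le t\le k+1$, $t-1\le l\le k$, $h\in H_l$ and $\varphi_t,\dots,\varphi_l\in\mathbb R$. Put*

$$\beta(y)=\max_{t-1\le s\le l}\ \sum_{r=t}^s\big(\varphi_r-f_r(y)\big)\ \ge0.$$

*Then there are $y\in Z(h)$ and $(v_t,\dots,v_k)$ such that*

1. *$v_r\ge\varphi_r$ for $t\le r\le l$;*
2. *condition $(q,j)$ holds at $y$ whenever $t\le q\le j$ and $l<j\le k$;*
3. *$\sum_{r\ge t}(v_r-f_r(y))=\beta(y)$.*

*Proof.* We use downward induction on $t$. For $t=k+1$, take $y=h$.

Let $t\le k$. Let $\mathcal A$ be the set of all $(y,v_{t+1},\dots,v_k)$ with $y\in Z(h)$ that satisfy property 1 for $r>t$ and property 2 for $q>t$. This set is closed, and it contains all points with $y\in Z(h)$ and sufficiently large $v$. Each $v_r$ is bounded below on $\mathcal A$, by $\varphi_r$ if $r\le l$ and through condition $(r,r)$ if $r>l$. Hence

$$\Psi(y,v)=f_t(y)+\beta(y)-\sum_{r>t}\big(v_r-f_r(y)\big)$$

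attains its maximum over $\mathcal A$ at some $(y^*,v^*)$. Define $v_t^*=\Psi(y^*,v^*)$. Then property 3 holds. It remains to check the requirements that involve $v_t^*$.

*Property 1 for $r=t$.* Suppose that $l\ge t$. Apply the induction hypothesis to $h$ and $\varphi_{t+1},\dots,\varphi_l$. It gives $(y,v)\in\mathcal A$ with

$$\sum_{r>t}\big(v_r-f_r(y)\big)=\max_{t\le s\le l}\sum_{r=t+1}^s\big(\varphi_r-f_r(y)\big)\le\beta(y)-\varphi_t+f_t(y).$$

Thus $v_t^*\ge\Psi(y,v)\ge\varphi_t$.

*Property 2 for $q=t$.* Let $j>l$ and $a\in X_j(y^*_{<j})$. Apply the induction hypothesis to the history $(y^*_{<j},a)$ and the numbers $v^*_{t+1},\dots,v^*_j$. Denote the result by $(y,v)$.

We claim that $(y,v)\in\mathcal A$. We have $y\in Z(h)$, and $v_r\ge v_r^*\ge\varphi_r$ for $t<r\le l$. The conditions $(q,j')$ with $q>t$ and $j'>j$ hold by the induction hypothesis. Those with $l<j'\le j$ are inherited from $(y^*,v^*)$, because $y_{<j}=y^*_{<j}$ and $v_r\ge v^*_r$ for $t<r\le j$. This proves the claim.

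Since $\beta\ge0$, we obtain

$$v_t^*\ge\Psi(y,v)\ge f_t(y)-\max_{t\le s\le j}\sum_{r=t+1}^s\big(v_r^*-f_r(y)\big).$$

This inequality says that $G_{t,j}(y;v^*,f)\le0$. As $y\in Z(y^*_{<j},a)$ and $a$ was arbitrary, condition $(t,j)$ holds at $y^*$. ∎

**Proposition 3.5.** *Under (A1), we have $w_t(x)\le V_t(x_{<t})$ for all $t$ and $x$. Equivalently, $c_{t-1}(x)\le V_t(x_{<t})-\Phi_t(x)$.*

*Proof.* Let $(l,a)$ be binding for $t$. Apply Lemma 3.4, with $t+1$ in place of $t$, to the history $(x_{<l},a)$ and the numbers $\varphi_r=w_r(x)$, $t<r\le l$. We obtain a play $y$ and a vector $(v_{t+1},\dots,v_k)$.

This vector is admissible at $y$. Indeed, the conditions $(q,j)$ with $j\le l$ are inherited from $x$ and $w(x)$, and the others are property 2. Lemma 3.3(ii), property 3 and (3.3) now give

$$c_t(y)\le\max_{t\le s\le l}\sum_{r=t+1}^s\big(w_r(x)-f_r(y)\big)\le f_t(y)-w_t(x).$$

Hence $\Phi_t(y)\ge w_t(x)$, and $y\in Z(x_{<t})$. The second form follows from (3.2). ∎

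### 3.4 Threats

We now prove a converse. Suitable promises to the players after $t$ push $V_t(x_{<t})$ down to almost $w_t(x)$, and none of them falls due at $x$.

**Proposition 3.6.** *Assume (A1) and (A2). Let $2\le t\le k$, $x\in Z$ and $\delta>0$. There are continuous functions $\theta_r\ge0$, $r>t$, with $\theta_r(x)=0$, such that the payoffs $f'_t=f_t$ and $f'_r=f_r+\theta_r$ satisfy*

$$\Phi_t(x;f')\ge\Phi_t(x;f)-\delta\qquad\text{and}\qquad V_t(x_{<t};f')\le w_t(x;f)+\delta.$$

*Proof.* Fix $v_r=w_r(x;f)$ for $r\ge t$, and put $\eta=\delta/(2k)$. We omit $v$ from the arguments of $S$, $G$ and $\Delta$.

**Step 1: turning rents into outside options.** We construct continuous functions $\iota_r\ge0$, $r>t$, with $\iota_r=0$ on $Z(x_{\le r})$. With $\iota_t=0$, the payoffs $\tilde f=f+\iota$ will satisfy

$$b_r(x_{<r};\tilde f)\ge v_r\quad(t<r\le k),\qquad \Delta_{q,l}(x;\tilde f)\le\eta\quad(t\le q\le l\le k).\tag{3.5}$$

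Fix $r>t$, and let $(j,a^*)$ be binding for $r$. If $j=r$, then $b_r(x_{<r};f)=v_r$, and we set $\iota_r=0$.

Suppose that $j>r$. Then $3\le r\le k-1$. For $t\le q<r$, condition $(q,j)$ provides

$$y\in Z(x_{<j},a^*)\subseteq Z(x_{\le r})\quad\text{and}\quad s\in[q,j]\quad\text{with}\quad S_{q,s}(y;f)\le0.$$

If $s\ge r$, then $S_{r,s}(y;f)\ge0$ by (3.3), and hence $S_{q,r-1}(y;f)\le0$. In either case, $G_{q,r-1}(y;f)\le0$. By continuity, there is $\rho>0$ such that

$$\min_{y\in Z(x_{<r},a)}G_{q,r-1}(y;f)\le\eta\tag{3.6}$$

for all $t\le q<r$ and all $a\in X_r(x_{<r})$ with $\|a-x_r\|<\rho$.

By (A2), we can pick such a point $a_r\ne x_r$. Choose a continuous function $\chi_r:\mathbb R^{n_r}\to[0,1]$ that equals one at $a_r$ and vanishes at $x_r$ and outside the open $\rho$-ball around $x_r$. Set

$$\iota_r(y)=\chi_r(y_r)\,[v_r-f_r(y)]^+.$$

The decision $a_r$ now secures $v_r$ for player $r$. This proves the first part of (3.5).

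For the second part, note that $\iota_r$ vanishes on $Z(x_{<l})$ for $r<l$. Thus only $\iota_l$ can affect $\Delta_{q,l}$, and only at decisions $a$ with $\chi_l(a)>0$. Consider such an $a$.

- If $q<l$, then $G_{q,l}(\cdot\,;\tilde f)\le G_{q,l-1}(\cdot\,;f)$ on $Z(x_{<l},a)$, and (3.6) applies.
- If $q=l$, condition $(l,l)$ gives $y\in Z(x_{<l},a)$ with $f_l(y)\le v_l$. Then $\tilde f_l(y)\le v_l$ as well.

This proves (3.5).

**Step 2: a bound on the gain of player $t$.** Call continuous payoffs $f'\ge\tilde f$ *compatible* if $f'_t=f_t$ and $f'_r=\tilde f_r$ on $Z(x_{<r})$ for every $r>t$. Compatible payoffs satisfy (3.5) and agree with $f$ at $x$. For $t\le l\le k$, define the continuous function

$$E_l(y;f')=\min\big\{G_{t,l}(y;f'),\ S_{t,l}(y;f')-c_l(y;f')\big\}.$$

Then $E_k=G_{t,k}$. Since $c_t\ge0$, we also have $E_t=\Phi_t-v_t$.

Let $f'$ be compatible, $l<k$ and $y\in Z(x_{\le l})$. Lemma 3.3(i) and (3.5) give $w_{l+1}(y;f')\ge v_{l+1}$. Consequently,

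$$S_{t,l}-c_l\ \le\ S_{t,l+1}-c_{l+1}\ \le\ S_{t,l+1}$$

at $y$, and therefore

$$E_l(\cdot\,;f')\le E_{l+1}(\cdot\,;f')\quad\text{on }Z(x_{\le l}).\tag{3.7}$$

**Step 3: enforcing the punishments.** Put $\eta_l=(1+2(k-l))\eta$. We show for $l=k,k-1,\dots,t$ that some compatible $f'$ satisfies

$$E_l(\cdot\,;f')\le\eta_l\quad\text{on }Z(x_{<l}).\tag{3.8}$$

For $l=k$, this follows from (3.5) with $f'=\tilde f$.

Let $l<k$, and let $f'$ satisfy (3.8) for $l+1$. By (3.7), continuity and compactness, there is $\rho>0$ such that

$$E_l(y;f')\le\eta_{l+1}+\eta\qquad\text{if }y\in Z(x_{<l})\text{ and }\|y_l-x_l\|<\rho.\tag{3.9}$$

For $l\le r\le k$, define the continuous functions

$$\Gamma_r(y)=\max_{z\in Z(y_{\le r})}\big[2\eta-G_{t,l}(z;f')\big]^+.$$

By (3.5), we have $\Gamma_l\ge\eta$ on $Z(x_{<l})$. Let $C=\sum_{r>l}(\max_Zf'_r-\min_Zf'_r)$. Choose $M>0$ and $R>1$ with

$$\min\{M\rho\eta,\ (R-1)\eta\}\ \ge\ C+\max_Z|S_{t,l}(\cdot\,;f')|.\tag{3.10}$$

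Put $\mu(y)=M\|y_l-x_l\|$, and add to the payoff of each player $r>l$ the transfer

$$\lambda_r(y)=\mu(y)\,R^{\,r-l-1}\,\Gamma_r(y).$$

Denote the new payoffs by $f''$. They are compatible, because $\lambda_r=0$ on $Z(x_{\le l})$. The functions $S_{t,l}$ and $G_{t,l}$ are unchanged.

Let $y\in Z(x_{<l})$. If $\Gamma_k(y)>0$, then $E_l(y;f'')\le G_{t,l}(y;f')<2\eta\le\eta_l$.

Now suppose that $\Gamma_k(y)=0$, and put $\Lambda=\sum_{r>l}\lambda_r(y)$. The transfer $\lambda_r$ depends only on the first $r$ decisions. Maximising $\Gamma_r$ over the $r$th decision gives $\Gamma_{r-1}$. Lemma 3.3(i) therefore yields

$$w_r(y;f'')\ge\min_Zf'_r+\mu(y)R^{\,r-l-1}\Gamma_{r-1}(y)\qquad(r>l).$$

The last term equals $\mu(y)\Gamma_l(y)$ for $r=l+1$ and $R\lambda_{r-1}(y)$ for $r>l+1$. Summing over $r$ and using $\lambda_k(y)=0$, we obtain

$$c_l(y;f'')\ge\mu(y)\,\eta+(R-1)\Lambda-C.$$

If $\|y_l-x_l\|\ge\rho$ or $\Lambda\ge\eta$, then (3.10) gives $E_l(y;f'')\le0$. Otherwise, Lemma 3.3(iv) gives $c_l(y;f'')\ge c_l(y;f')-\eta$. Then (3.9) implies $E_l(y;f'')\le\eta_{l+1}+2\eta=\eta_l$. This completes the induction.

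**Step 4: conclusion.** Take the payoffs $f'$ obtained for $l=t$, and put $\theta=f'-f$. Inequality (3.8) says that $V_t(x_{<t};f')\le v_t+\eta_t\le v_t+\delta$.

By (3.5), the vector $(v_r+\eta)_{r>t}$ is admissible at $x$ for $f'$. Since $f'(x)=f(x)$, Lemma 3.3(ii) gives $c_t(x;f')\le c_t(x;f)+k\eta$. This proves the remaining inequality. ∎

The geometric weights in Step 3 deal with a difficulty caused by continuity. Threats have to fade out near $x$, and a weak threat could act as a subsidy for player $t$. With these weights, a play that is not a punishment either receives a negligible subsidy or becomes prohibitively expensive.

### 3.5 Proof of Theorem 3.2

Continuity and non-negativity of $c_1$ are part of Lemma 3.3. Put $K_t=2^{k-t}-1$, so that $K_k=0$ and $K_{t-1}=2K_t+1$. We prove the following statements for every node $\nu$ of level $t$. Here $h$ is the history of $\nu$, and $f$ denotes its current payoffs, which are continuous.

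- $(a_t)$ If $x\in\mathcal O(\nu m)$, then $\sum_{r>t}\theta_r(x)\ge c_t(x;f)-K_t\epsilon$.
- $(b_t)$ For every $x\in Z(h)$, every neighbourhood $U$ of $x$ and every $\delta>0$, some move $m$ satisfies $\mathcal O(\nu m)\subseteq U$ and $\sum_{r>t}\theta_r\le c_t(x;f)+K_t\epsilon+\delta$ on $\mathcal O(\nu m)$.
- $(c_t)$ If $x\in\mathcal O(\nu)$, then $\Phi_t(x;f)\ge V_t(h;f)-K_{t-1}\epsilon$.

Statements $(a_k)$ and $(b_k)$ are trivial.

*$(a_t)$ and $(b_t)$ imply $(c_t)$.* By $(a_t)$, by $(b_t)$ applied to a maximiser of $\Phi_t$, and by continuity of $f_t$,

$$\pi(\nu,m,x)\le\Phi_t(x;f)+K_t\epsilon\quad\forall x\in\mathcal O(\nu m),\qquad\underline\pi(\nu)\ge V_t(h;f)-K_t\epsilon.\tag{3.11}$$

Combining these inequalities with (3.1) gives $(c_t)$.

*$(c_{t+1})$ implies $(a_t)$.* The current payoffs at $\nu m$ are $f+\theta$. For $x\in\mathcal O(\nu m)$, Proposition 3.5 and $(c_{t+1})$ give

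$$c_t(x;f+\theta)\le V_{t+1}(x_{\le t};f+\theta)-\Phi_{t+1}(x;f+\theta)\le K_t\epsilon.$$

Now apply Lemma 3.3(iv).

*$(c_{t+1})$ implies $(b_t)$.* Apply Proposition 3.6 to player $t+1$. It gives transfers $\theta_r$, $r>t+1$, that vanish at $x$. By (3.2), the resulting payoffs $f'$ satisfy

$$V_{t+1}(x_{\le t};f')-\Phi_{t+1}(x;f')\le c_t(x;f)+2\delta.\tag{3.12}$$

Shrink $U$ so that $\sum_{r>t+1}\theta_r\le\delta$ on $U$. Put $B=c_t(x;f)+K_t\epsilon+3\delta$. Choose a continuous function $\theta_{t+1}:Z\to[0,B]$ that equals $B$ at $x$ and vanishes outside $U$. Let $m=(x_t,\theta_{t+1},\dots,\theta_k)$.

The function $c_{t+1}$ does not depend on the payoff of player $t+1$. At the node $\nu m$, the function $\Phi_{t+1}$ therefore equals $\Phi_{t+1}(\cdot\,;f')+\theta_{t+1}$. By (3.12), its value at $x$ exceeds its value at any point of $Z(x_{\le t})\setminus U$ by at least $K_t\epsilon+\delta$. Hence $(c_{t+1})$ gives $\mathcal O(\nu m)\subseteq U$. On $U$, the total transfer is at most $c_t(x;f)+K_t\epsilon+4\delta$. As $\delta$ was arbitrary, $(b_t)$ follows.

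All three statements thus hold for $t=1$. Together with (3.11), they are the assertions of the theorem. ∎

### 3.6 Computational complexity

We use the following facts [15, 19]. Deciding a quantified Boolean formula with $j$ alternating blocks, the first of them existential, is $\Sigma_j^p$-complete. The matrix may be taken in 3-CNF for odd $j$ and in 3-DNF for even $j$. For unbounded $j$, the problem is PSPACE-complete.

**Theorem 3.7.** *In the following upper bounds, $k$ is part of the input.*

*(a) Let $X_t=[0,1]^{n_t}$ with $n_t\ge1$, and let the $f_t$ be rational polynomials of degree at most three. Given rationals $\kappa$ and $\eta>0$, distinguishing $V\ge\kappa$ from $V\le\kappa-\eta$ is a promise problem in $\Sigma_3^p$. It is $\Sigma_3^p$-hard for every fixed $k\ge3$.*

*(b) Let $Z$ be a non-empty polytope given by rational inequalities, let every player have a message, and let the $f_t$ be rational linear functions. Deciding whether $V\ge\kappa$ is in $\Sigma_2^p$. It is $\Sigma_2^p$-hard for every fixed $k\ge3$.*

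*(c) For an explicitly listed finite set of plays with rational payoffs, augmented by a message for every player, $V$ and a maximiser of (1.3) can be computed in polynomial time.*

In (b), $X_t(h)$ consists of the decisions that can be continued to a point of $Z$. This mapping is continuous by Hoffman's error bound [8]. Thus (A1) and (A2) hold in all three cases.

*Proof. Upper bound in (a).* Put $\eta'=\eta/(4k)$. Choose a dyadic grid, with polynomially many bits per coordinate, such that rounding any coordinates to the grid changes each sum $\sum_{r=t}^sf_r$ by at most $\eta'$. Consider the following $\Sigma_3^p$ statement: there are a grid point $x$ and a vector $v\in(\eta'\mathbb Z)^{k-1}$ of polynomial size such that (3.4a) exceeds $\kappa-\eta/2$, and (3.4b) holds with $a$ and $y$ restricted to the grid.

Suppose that $V\ge\kappa$. Round a maximiser $x^*$ to the grid, and choose $v_r$ between $w_r(x^*)+\eta'$ and $w_r(x^*)+2\eta'$. These numbers have polynomial size by Lemma 3.3(i). Rounding the witnesses $y$ verifies the constraints, and the objective loses less than $2k\eta'=\eta/2$.

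Conversely, if the statement holds, rounding $a$ shows that $(v_r+\eta')_r$ is admissible at $x$. Hence $V>\kappa-\eta$.

*Upper bound in (b).* By linear programming duality, the function $h\mapsto\min_{Z(h)}\sum_{r=t}^sf_r$ on $H_l$ is the maximum of finitely many affine functions. They correspond to basic dual feasible solutions and have polynomial size. A pair $(x,v)$ violates condition $(t,l)$ if and only if one can select such a function $L_s$ for each $s\in[t,l]$ so that the system

$$y\in Z,\qquad y_{<l}=x_{<l},\qquad\tau>0,\qquad L_s(y_{\le l})\ge\tau+\sum_{r=t}^sv_r\quad(t\le s\le l)$$

is solvable in $(y,\tau)$. Feasibility in (3.4) is therefore in co-NP.

Projections of rational polyhedra are described by inequalities of polynomial size each [14, Chapter 10]. Eliminating $\tau>0$ takes one further Fourier–Motzkin step. The feasible points of (3.4) with value at least $\kappa$ thus form a Boolean combination of half-spaces, each of polynomial size. If this set is non-empty, it contains a relatively open cell of the associated hyperplane arrangement, and hence a rational point of polynomial size. Guessing this point places the problem in $\Sigma_2^p$.

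*Lower bounds.* Let $F$ be a continuous function of the decisions of the first three players. Give player 2 an additional variable $\sigma\in[0,1]$, and give every player a message. Players after the third choose only a message. With $T\ge\max F-\min F$, set

$$f_2=F-T\sigma,\qquad f_1=-f_2,\qquad f_r=0\quad(r\ge3).$$

Then $w_r=0$ for $r\ge3$, and $\Phi_1=-w_2$. In (1.2) for $w_2$, the term $l=2$ equals $\max_{x_2}\min_{x_3}F$. At plays with $\sigma=1$, all other terms are at most $\min F$. Therefore

$$V=-\min_{x_1}\max_{x_2}\min_{x_3}F.$$

It remains to encode formulas, for which we use integrality penalties as in [2, 17]. We may assume that no clause repeats a variable.

For (a), take a formula $\exists\xi\,\forall\upsilon\,\exists\zeta\ \phi$, where $\phi$ is in 3-CNF with $N$ clauses. Let $P$ be the multilinear extension of the number of violated clauses, and put

$$F=P+2N\Big(\sum_i\xi_i(1-\xi_i)-\sum_i\upsilon_i(1-\upsilon_i)+\sum_i\zeta_i(1-\zeta_i)\Big).$$

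The function $P$ is $N$-Lipschitz in each coordinate, and $2\tau(1-\tau)\ge\min\{\tau,1-\tau\}$ on $[0,1]$. Rounding $\xi$ or $\zeta$ thus never increases $F$, and rounding $\upsilon$ never decreases it. Hence $V=0$ if the formula is true, and $V\le-1$ otherwise.

For (b), take a formula $\exists\xi\,\forall\upsilon\ \neg\phi$ with $\phi$ as before. All variables range over $[0,1]$.

- Player 1 chooses $\xi$.
- Player 2 chooses $\upsilon$, numbers $p_i\le\min\{\xi_i,1-\xi_i\}$, and for each clause a number $q_j$ that is at most the sum of its literals.
- Player 3 chooses numbers $e_i\le\min\{\upsilon_i,1-\upsilon_i\}$.

Put $F=\sum_jq_j+N\sum_ip_i-N\sum_ie_i$. In the min-max-min problem, $p$, $q$ and $e$ are set to their upper bounds. The same rounding argument then shows that $-V$ is the Boolean min-max number of satisfied clauses. The formula is true if and only if $V\ge1-N$.

*Part (c).* The messages do not affect (1.2), so we can evaluate it by enumeration for each listed play. After scaling the payoffs to integers, all rents are integers, and Lemma 3.3(i) bounds their size. ∎

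### 3.7 Transfers between adjacent levels

One might suspect that any form of side payment causes such a collapse. This is not so. Suppose that player $t$ may pay only player $t+1$, and define

$$\hat c_k=0,\qquad\hat\Phi_t=f_t-\hat c_t,\qquad\hat c_{t-1}(x)=\max_{Z(x_{<t})}\hat\Phi_t-\hat\Phi_t(x).$$

**Proposition 3.8.** *Under (A1), Theorem 3.2 holds for this game with $\hat c_1$ and the problem $\max_Z\hat\Phi_1$ in place of $c_1$ and (1.3). The corresponding promise problem of Theorem 3.7(a) is $\Sigma_k^p$-hard for fixed $k$ and PSPACE-hard for variable $k$.*

*Proof.* A transfer $\theta\ge0$ of player $t$ replaces $\hat\Phi_{t+1}$ by $\hat\Phi_{t+1}+\theta$. A play $x$ can be $K_t\epsilon$-optimal for this function only if $\theta(x)\ge\hat c_t(x)-K_t\epsilon$. Thus $(c_{t+1})$ implies $(a_t)$. The analogue of (3.12) holds with $f'=f$ by the definition of $\hat c_t$. The rest of Section 3.5 is unchanged.

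For hardness, let $F$ be continuous and put $\sigma_t=(-1)^{t+1}$. Define the alternating minimax values by $F_k=F$ and $\sigma_tF_{t-1}(h)=\max_a\sigma_tF_t(h,a)$. Set $f_t=2^t\sigma_tF$. We claim that

$$\hat c_t(x)\ge2^{t+1}\,|F(x)-F_t(x_{\le t})|.$$

This is clear for $t=k$. If it holds for $t$, then

$$\hat\Phi_t\le2^t\sigma_tF_t-2^t|F-F_t|.$$

Every history in $H_t$ has a continuation with $\hat c_t=0$. Along it, $F=F_t$ and $\hat\Phi_t=2^t\sigma_tF_t$. Hence $\max_{Z(h)}\hat\Phi_t=2^t\sigma_tF_{t-1}(h)$ for $h\in H_{t-1}$, and

$$\hat c_{t-1}\ge2^t\big(|F_{t-1}-F_t|+|F_t-F|\big)\ge2^t|F-F_{t-1}|.$$

This proves the claim, and it shows that the leader's value is $2F_0$.

Finally, encode a quantified formula with $k$ blocks as in the proof of Theorem 3.7(a). Use minus the number of violated clauses for odd $k$ and the number of satisfied terms for even $k$. Subtract the integrality penalty for maximising blocks and add it for minimising blocks. Then $F_0$ equals the Boolean minimax value, which decides the formula with a gap of one. ∎

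In summary, transfers remove the dependence on tie-breaking in both models. The collapse of the hierarchy comes from payments that skip levels.

## 4 Semi-infinite solution procedure

We now solve (3.4) for *independent* problems, in which the sets $X_t$ do not depend on earlier decisions.

**Algorithm.** Semi-infinite solution procedure for (3.4) with tolerance $\eta>0$.

1. **Initialisation.** Choose finite non-empty sets $A_l\subseteq X_l$ for $2\le l\le k$.
2. **Master Problem.** Solve (3.4) with $a$ restricted to $A_l$, using one copy of the variables $y_{l+1},\dots,y_k$ for each triple $(t,l,a)$. Let $(x,v)$ be optimal, with value $\overline V$.
3. **Subproblems.** Compute $\Delta_{t,l}(x;v,f)$ for all $2\le t\le l\le k$.
4. **Termination Criterion.** If all these values are at most $\eta$, stop. Otherwise, select $(t,l)$ with $\Delta_{t,l}>\eta$, add a maximising decision $a$ to $A_l$, and return to Step 2.

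The master problem is a finite disjunctive program. Its optimum is attained, because the constraints with $t=l$ bound $v$ from below. Step 3 consists of $k(k-1)/2$ uncoupled minimax problems, which can be solved in parallel.

By uniform continuity, there is $\rho>0$ such that moving one player's decision by less than $\rho$ changes each sum $\sum_{r=t}^sf_r$ by at most $\eta$. Let $N_l(\rho)$ be the largest number of points in $X_l$ with pairwise distances at least $\rho$.

**Proposition 4.1.** *For independent problems satisfying (A1), the algorithm stops after at most $1+\sum_{l=2}^kN_l(\rho)$ iterations. The final play satisfies*

$$\overline V-(k-1)\eta\ \le\ \Phi_1(x)\ \le\ V\ \le\ \overline V.$$

*Proof.* The master problem is a relaxation of (3.4), so $V\le\overline V$. At termination, $(v_r+\eta)_r$ is admissible at $x$. Lemma 3.3(ii) then gives the lower bound.

A decision $a$ added in Step 4 satisfies $\min_{Z(x_{<l},a)}G_{t,l}>\eta$. The same minimum is non-positive for every decision already in $A_l$. Hence $a$ has distance at least $\rho$ from $A_l$, and at most $N_l(\rho)$ points are added on level $l$. ∎

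The bound on the number of iterations is a sum over the levels, whereas a discretised game tree has a size that is a product over the levels. Each iteration still requires global optimisation.

## 5 Examples

**Problem 1.** *Production planning (see Section 1).*

Put $Q=x_1+\dots+x_{k-1}$. Then $w_k(x)=([1-Q]^+)^2/4$. All other rents are non-negative, so

$$\Phi_1(x)\le(Q+x_k)[1-Q-x_k]^+-\tfrac14\big([1-Q]^+\big)^2.$$

The right-hand side is at most $3/16$ for $Q\le1/2$, and it vanishes for $Q\ge1$. In between, it is at most $(1-Q)(5Q-1)/4\le1/5$.

Now take $x=(3/5,0,\dots,0)$ and $1<t<k$. The term $l=t$ in (1.2) is zero, as the choice $y_k=1$ shows. The terms $l>t$ are at most zero, as the choice $s=t$ shows. Hence $w_t(x)=0$ and $w_k(x)=1/25$. This gives $V=\Phi_1(x)=6/25-1/25=1/5$.

**Problem 2.** *Assumption (A2) cannot be dropped.*

Let $k=4$, and let players 1 and 2 have a single decision each. Player 3 either stops, which gives the play $C$, or continues, in which case player 4 chooses between the plays $A$ and $B$. The payoffs are as follows.

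| play | $f_1$ | $f_2$ | $f_3$ | $f_4$ |
|---|---|---|---|---|
| $A$ | 1 | 0 | 0 | 0 |
| $B$ | 0 | 1 | −1 | 0 |
| $C$ | 0 | 1 | −1 | 0 |

Formula (1.2) gives $w_4(A)=w_3(A)=w_2(A)=0$, and hence $V=1$. By Theorem 3.2, this is the leader's value if player 3 also has a message.

Suppose that there is no message. Consider a move of the leader after which $A$ is a possible outcome. Let $p$ be the leader's total transfer at $A$, and let $f'$ be the resulting payoffs. Theorem 3.2 applies to the remaining three-player game, for which (A2) is void. Thus $A$ is $7\epsilon$-optimal for $\Phi_2(\cdot\,;f')$.

The rents do not depend on the last decision, so they agree at $A$ and $B$. It follows that

$$-7\epsilon\le\Phi_2(A;f')-\Phi_2(B;f')\le p-1-f_3'(B).$$

Since $f'_3(C)\ge-1$, we obtain

$$c_2(C;f')=\big[\min\{f'_3(A),f'_3(B)\}-f'_3(C)\big]^+\le p+7\epsilon.$$

Hence $\Phi_2(C;f')\ge1-p-7\epsilon$, whereas $\Phi_2(A;f')\le f_2'(A)\le p$. This forces $p\ge1/2-7\epsilon$. The plays $B$ and $C$ give the leader at most zero, so the leader obtains at most $1/2+7\epsilon$.

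The message matters because it gives player 3 a spare decision. This decision can serve as the outside option in Step 1 of Proposition 3.6.

## 6 Conclusion

We solved the multi-level version of the transfer model of [17] for continuous transfers under (A1) and (A2). The price of every play is given by the rents (1.2). The pessimistic and optimistic values agree as $\epsilon\to0$, with an error that is linear in $\epsilon$. For any number of players, the value is that of the three-level problem (3.4).

Three questions remain open. First, Problem 2 shows that purely discrete games with four or more players require a different formula, and we do not know whether their hierarchy collapses. Second, discontinuous transfers can destroy the spare decisions used in Proposition 3.6, so our proof does not cover them. Third, the threats in that proposition can be large, although they never fall due. Bounds on the size of promises would interpolate between (1.1) and the classical multi-level problem, and it would be useful to know how large they must be for the collapse to occur.
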